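# Inverse Power Flow Beyond Radial Networks: $\Theta(\sqrt N)$ Measured Buses Generically Identify Almost All Triangle-Free Grids of Fixed Degree $d\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract**—The inverse power flow problem asks for the topology and line admittances of a network, given its Kron reduction to the measured buses. Yuan, Low, Ardakanian and Tomlin solved it for networks known to be radial, under assumptions that force more than half of the buses to be measured. This paper proves uniqueness for meshed networks in which almost every bus is hidden. We consider single-phase networks with generic admittances, no shunts and no hidden injections. Such a network is called identifiable if no other network with at most as many lines has the same Kron reduction. For each fixed $d\ge4$, almost every triangle-free $d$-regular network on an even number $N$ of buses is identifiable from $O(\sqrt N)$ buses chosen in advance. The order $\sqrt N$ is optimal, and neither the degree bound nor the absence of triangles can be dropped. We also prove identifiability whenever all hidden buses have degree at least four and lie within $r$ hops of a measured bus, and all cycles are longer than $12r+6$. The results concern uniqueness from exact data and do not provide an efficient algorithm.

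**Index Terms**—Inverse Power Flow Problem, Kron Reduction, Meshed Networks, Generic Identifiability.

## I. Introduction

State estimation, control and event detection in a power system all rely on its admittance matrix. Phasor measurements make it possible to learn this matrix from data, but usually only some buses are measured. If the others inject no current, the data determine the Kron-reduced admittance matrix $\bar Y$. The inverse power flow (IPF) problem is then to recover the full matrix $Y$, whose size is also unknown.

Yuan, Low, Ardakanian and Tomlin [1] showed how to do this when the network is known to be a tree and every hidden node has degree at least three. Such a tree has more measured nodes than hidden ones. A parameter count leaves room for far more: with $M$ measured nodes, $\bar Y$ has $\binom M2$ free entries, which might describe a sparse network with on the order of $M^2$ nodes.

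We show that random regular networks attain this order. Throughout, admittances are generic, there are no shunts, and uniqueness is among all networks with no more lines than the true one. The competing networks may have any topology and any number of hidden nodes. There are three results.

*1) A criterion (Theorem 1).* A network is identifiable if every first-order change in two or more admittances changes $\bar Y$ by a matrix of rank at least two.

*2) Networks without short cycles (Theorem 2).* The criterion holds if every hidden node has degree at least four and is within $r$ hops of a measured node, and the girth exceeds $12r+6$. For the trees of [1], where degree three is allowed, the only ambiguity is the star–triangle transformation (Proposition 1).

*3) The optimal number of measured nodes (Theorem 3).* This is the main result. For fixed $d\ge4$ and even $N$, almost every triangle-free $d$-regular network is identifiable from $C(d)\sqrt N$ nodes chosen in advance. None is identifiable from $\sqrt{dN}$ nodes or fewer.

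Section II reviews earlier work. Section III formulates the problem and proves the criterion. Sections IV and V apply it to networks without short cycles and to random networks, and Section VI concludes.

## II. Related Work

The method of [1] splits the Kron-reduced graph into cliques and restores the hidden nodes of each clique recursively. Low [2] extended it to three-phase radial networks with uniform lines.

For meshed networks, the classical theory treats planar graphs measured on the outer face. Critical networks of this kind can have $\binom M2$ lines, and they are determined within their class up to star–triangle transformations [3], [4]. Further ambiguities appear on a cylinder [5]. For a known graph, Boyer, Garzella and Guevara Vasquez [6] test local recoverability by the rank of the Jacobian of $\bar Y$. Nguyen and Vu [7] compute this rank for special hidden components and bound it from below using spanning forests. Anandkumar and Valluvan [8] learn latent graphical models whose girth is large relative to the depth of the hidden nodes, assuming correlation decay. The hypothesis of Theorem 2 is modeled on theirs.

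Three restrictions in this literature are relevant here. First, the exact results on topology assume a radial or planar class. Second, the Jacobian rank gives only local uniqueness on a given graph. Third, to our knowledge, identifiability from $O(\sqrt N)$ nodes has not been proved for random regular graphs, even locally and with the graph known.

We borrow several ideas. Comparing the varieties of two graphs and finishing with Whitney's theorem is the strategy of Gortler, Theran and Thurston [9] in rigidity theory. Tangent-space tests for uniqueness are used for tensors in [10]. The relation between generic rank and disjoint paths, used in Lemma 3, is familiar from [3] and [11].

## III. IPF Without a Radial Prior

### A. Problem formulation

Let $\mathcal G=(\mathcal N,\mathcal E)$ have $N$ nodes and $E\ge2$ lines. A nonempty set $\mathcal M$ of $M$ nodes is measured, and the others are hidden. We write $\delta_v$ for the unit vector at $v$, and $B_k(\cdot)$ for the nodes within distance $k$ of a node or set.

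For $\omega\in\mathbb C^{\mathcal E}$, put $L(\omega)=\sum_{e=ab}\omega_e(\delta_a-\delta_b)(\delta_a-\delta_b)^T$. The line admittances $y$ give the admittance matrix $Y=L(y)$. With the measured nodes listed first, its Kron reduction is
$$\bar Y=\Lambda(y):=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}.$$
We take $\bar Y$ as given. It is determined by $M$ exact snapshots with linearly independent measured voltage vectors.

**Assumption 1.**

- 1.1 The graph $\mathcal G$ is simple and connected.
- 1.2 There are no shunts, and hidden nodes inject no current.
- 1.3 The vector $y$ is *generic*, meaning that its entries are algebraically independent over $\mathbb Q$.

Assumption 1.3 excludes a set of measure zero among complex, real or purely imaginary admittances. A nonzero rational function over $\mathbb Q$ is nonzero at every generic point. In particular, the proper principal submatrices of $Y$ are invertible, since they are so for positive $y$.

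A *rival* of $(\mathcal G,y)$ is a shunt-free network on any simple graph with the same measured nodes, at most $E$ lines, nonzero complex admittances, an invertible hidden block, and the same Kron reduction. We call $(\mathcal G,y)$ *identifiable* if every rival equals it up to the names of hidden nodes. Some bound on the number of lines is needed, because $\bar Y$ is itself an admittance matrix.

**Example 1.** There are three simple obstructions. A hidden node of degree at most three can be eliminated without increasing the number of lines. A triangle can be replaced by an equivalent star. Finally, if $\binom M2<E$, the fiber of $\Lambda$ through $y$ has positive dimension. In each case the network is not identifiable.

Let $K=\begin{bmatrix}I\\-Y_{22}^{-1}Y_{21}\end{bmatrix}$. Its row $h_v$ is the voltage at $v$, viewed as a linear form in the measured voltages. For an oriented line $e=ab$, put $h_e=h_a-h_b$. Identifying symmetric matrices with quadratic forms, define
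$$q_\omega:=K^TL(\omega)K=\sum_e\omega_eh_e^2 .$$
We use four standard facts.

- **(F1)** $\bar Y=q_y$ and $\partial\bar Y/\partial y_e=h_e^2$; see [6]. The terms containing $\partial K$ vanish, because $YK$ is zero in the hidden rows and $\partial K$ is zero in the measured rows.
- **(F2)** Call $\alpha\in\mathbb C^{\mathcal N}$ a *relation* if $\alpha\cdot h:=\sum_v\alpha_vh_v=0$. The relations are exactly the vectors $Y\psi$ with $\psi$ supported on hidden nodes.
- **(F3)** The rank of $q_\omega$ is the rank of the form $L(\omega)$ on the voltage vectors with zero hidden injections. It cannot decrease when more nodes are measured.
- **(F4)** For positive $y$ and real measured voltages $u$, the vector $Ku$ minimizes $V^TYV$ among the extensions $V$ of $u$.

Let $T=\operatorname{span}\{h_e^2\}$, and call $\kappa=E-\dim T$ the *deficiency*. By (F1), $\dim T$ is the rank of the Jacobian of $\Lambda$, which is largest at generic points.

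### B. Identifiability criterion

**Lemma 1.** *Suppose Assumption 1 holds and $\kappa=0$. Every rival $(\mathcal G',y')$ has exactly $E$ lines, generic admittances and deficiency zero. Moreover, $\Lambda=\Lambda'\circ\Psi$ near $y$ for a local biholomorphism $\Psi$ with $\Psi(y)=y'$.*

*Proof.* The Jacobian has rank $E$, so the entries of $\bar Y$ have transcendence degree $E$ over $\mathbb Q$. They lie in $\mathbb Q(y')$. Hence $y'$ consists of $E$ algebraically independent numbers, and the Jacobian of $\Lambda'$ has rank $E$ at $y'$.

A polynomial over $\mathbb Q$ vanishes at $\bar Y$ if and only if it vanishes on the image of $\Lambda$, and likewise for $\Lambda'$. The two images therefore have the same Zariski closure, an irreducible variety of dimension $E$. Its singular locus is a proper subvariety defined over $\mathbb Q$, so it misses $\bar Y$. Thus $\Lambda$ and $\Lambda'$ are local parameterizations of the same manifold. ∎

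The criterion is the following rank condition:
$$\operatorname{rank}q_\omega\ge2\quad\text{whenever $\omega$ has at least two nonzero entries.}\tag{R}$$
Any two generic points are related by a field automorphism of $\mathbb C$, so (R) holds at all of them or at none.

**Theorem 1 (Criterion).** *Under Assumption 1, a network that satisfies (R) is identifiable.*

*Proof.* No $h_e$ is zero, since otherwise $h_e^2+h_f^2$ would have rank at most one. Together with (R), this gives $\kappa=0$. Fix a rival and apply Lemma 1.

*Step 1: matching the lines.* At each generic point near $y$, the rival's forms $(h'_{e'})^2$ are a basis of the common tangent space $T$. By (R), each is a multiple of a single $h_e^2$. The Jacobian of $\Psi$ thus has one nonzero entry in each row and column. By continuity, we can label the lines of $\mathcal G'$ by $\mathcal E$ so that it is diagonal near $y$. Then $y'_e=\Psi_e(y_e)$ and $h_e^2=\dot\Psi_e\,(h'_e)^2$.

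Comparing coefficients in $\sum y_eh_e^2=\sum y'_e(h'_e)^2$ gives $y_e\dot\Psi_e=\Psi_e$. Hence $\Psi_e(y_e)=c_ey_e$ for nonzero constants $c_e$, and
$$\Lambda(y)=\Lambda'\big((c_ey_e)_e\big)\tag{1}$$
is an identity of rational functions.

*Step 2: matching the paths.* Fix $D\subseteq\mathcal E$ and multiply the admittances outside $D$ by $t$. For positive admittances, (F4) shows that as $t\downarrow0$ the Kron reduction tends to that of the subnetwork with line set $D$. Here components without measured nodes are discarded. Since this holds for all positive admittances, it identifies the constant term of the expansion in $t$ as a rational function. So (1) also holds for the two subnetworks with line set $D$.

Call a path with distinct measured ends and hidden interior a *measured path*. The $(i,j)$ entry of a Kron reduction, $i\ne j$, is a nonzero function exactly when a measured path joins $i$ and $j$. Taking $D$ minimal shows that $\mathcal G$ and $\mathcal G'$ have the same measured paths, as sets of lines, with the same ends. For each such path $P$, the series law gives
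$$\sum_{e\in P}y_e^{-1}=\sum_{e\in P}(c_ey_e)^{-1}$$
identically. Thus $c_e=1$ on $P$.

*Step 3: matching the nodes.* Add to both graphs a triangle $o_1o_2o_3$, and join each $o_k$ to every measured node.

The augmented $\mathcal G$ is 3-connected. Otherwise some nonempty set $A$ of hidden nodes has at most two outside neighbors. The forms $h_e$ of the lines meeting $A$ are then multiples of one form. Since $\kappa=0$, there is only one such line. So $A$ is a hidden leaf and $h_e=0$, a contradiction.

It follows that each line of $\mathcal G$ lies on a cycle through $o_1$, and hence on a measured path. By Step 2 the same is true in $\mathcal G'$, and all $c_e$ equal 1.

In both augmented graphs, the binary cycle space is generated by the cycles of added lines and the measured paths closed through $o_1$. Indeed, cycles of the first kind remove all lines at $o_2$ and $o_3$. In the remaining graph, a cycle through $o_1$ is a sum of closed measured paths. Any other cycle lies in a 2-connected block containing $o_1$, so it is the sum of two cycles through $o_1$.

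Our bijection of lines therefore preserves cycles in both directions. Whitney's theorem [12] states that such a bijection, from a simple 3-connected graph to a graph without isolated nodes, is induced by an isomorphism. This isomorphism fixes every added line, so it fixes every measured node. ∎

## IV. IPF for Networks Without Short Cycles

### A. Networks with at most one cycle

**Lemma 2.** *Consider a triangle-free network with nonzero admittances and invertible $Y_{22}$. If every component has at most one cycle and every hidden node has degree at least four, then (R) holds.*

*Proof.* Let $D$ be the support of $\omega$, with $|D|\ge2$. Let $\Theta=\{\theta\in\mathbb C^D:\sum\theta_eh_e=0\}$ have dimension $k$. The form $q_\omega$ has the rank of a nondegenerate form on $\mathbb C^D$ restricted to a subspace of codimension $k$. This rank is at least $|D|-2k$.

It is therefore enough to show that any space $\Theta$ of such dependencies, of dimension $k\ge1$, is supported on at least $2k+2$ lines. Different components involve different variables, so by projecting we may assume that the graph is connected.

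Let $\chi$ be the unit circulation on the cycle $\mathcal C$, if there is one. By (F2), each $\theta\in\Theta$ has a unique expression
$$\theta_{ab}=y_{ab}(\psi_a-\psi_b)+\mu\chi_{ab},$$
with $\psi$ supported on hidden nodes and the last term absent for a tree. Let $A$ be the union of the supports of these $\psi$. Every line off $\mathcal C$ with exactly one end in $A$ belongs to the support of $\Theta$.

At most $|A\setminus\mathcal C|$ lines off $\mathcal C$ have both ends in $A$, as one sees by orienting them toward $\mathcal C$. The number with exactly one end in $A$ is thus at least
$$4|A|-2|A\cap\mathcal C|-2|A\setminus\mathcal C|=2|A|.$$
If $A$ is nonempty and misses $\mathcal C$, or there is no cycle, then $A$ spans a forest and the bound improves to $2|A|+2$.

If $\chi\in\Theta$, then $k\le|A|+1$, and $\mathcal C$ supplies at least four more lines. Otherwise $1\le k\le|A|$, and we are done unless $k=|A|$ and $A$ contains a node $a$ of $\mathcal C$. In that case some $\theta$ has $\psi=\delta_a$. If $\mu=0$, it is nonzero on the two cycle lines at $a$. If $\mu\ne0$, it is nonzero on all other cycle lines, of which there are at least two. ∎

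### B. Networks of large girth

**Theorem 2 (Large girth).** *Suppose Assumption 1 holds, and every hidden node has degree at least four and lies within distance $r$ of $\mathcal M$. If $\mathcal G$ has no cycle of length at most $12r+6$, then the network is identifiable.*

*Proof.* We verify (R) in a limiting network and then perturb.

*Step 1: the limit.* Breadth-first search from $\mathcal M$ gives a spanning forest with one tree, or *cell*, of depth at most $r$ for each measured node. Call the remaining lines *cross lines*. Contracting the cells gives a graph $\mathcal Q$ on $\mathcal M$. A $k$-cycle of $\mathcal Q$ lifts to a cycle of length at most $k(2r+1)$. Hence $\mathcal Q$ is simple and has girth at least seven. Distances and balls in the rest of this proof refer to $\mathcal Q$.

Take positive generic vectors $y^{(n)}$ that tend to $\infty$ on forest lines and to 1 on cross lines. By (F4), the voltage on each cell tends to that of its root. The currents $j_e^{(n)}=y_e^{(n)}h_e^{(n)}$ then converge to nonzero forms $j_e$. A cross line from cell $i$ to cell $a$ has $j_e=h_i-h_a$. For a forest line, Kirchhoff's current law makes $j_e$ the sum of these forms over the cross lines leaving the subtree below $e$.

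Put $p_\omega=\sum\omega_ej_e^2$. Its entry $p_\omega[a,b]$ vanishes when $a$ and $b$ are at distance more than two.

*Step 2: localization.* Let $ii'$ be a line of $\mathcal Q$, and put $\Sigma=B_1(i)\cup B_1(i')$. Let $\tau$ be the tree formed by cells $i,i'$ and their cross lines. We claim that if $p_\omega$ involves only variables in $\Sigma$, then $\omega$ is supported on $\tau$.

By the girth bound, a node $k\ne i,i'$ has at most one neighbor in $\Sigma$. For a hidden node $v$ of cell $k$, choose cross lines in two different branches below $v$, leading to cells $a$ and $b$. Then $p_\omega[a,b]=0$. The nodes $a,b$ are nonadjacent and $k$ is their only common neighbor, so this entry is the sum of $\omega$ along the forest path from $v$ to $k$. Thus $\omega$ vanishes on cell $k$.

A cross line $f=ab$ outside $\tau$ has an end outside $\Sigma$. Therefore $0=p_\omega[a,b]=-\omega_f$, which proves the claim.

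The cross lines of $\tau$ form a tree in $\mathcal Q$, so their currents are independent. Hence $(j_e)_{e\in\tau}$ ranges over all flows on $\tau$ that are conserved at the hidden nodes of the two cells. Call the other nodes of $\tau$ *terminals*. These flows are also the voltage drops of the unit-admittance network $\tau$ measured at its terminals. So Lemma 2 applies to forms $p_\omega$ with $\omega$ supported on $\tau$.

*Step 3: two properties of $T_0=\operatorname{span}\{j_e^2\}$.*

(a) *The $j_e^2$ are independent, and every square in $T_0$ is a multiple of one of them.* Suppose $p_\omega=x^2$, possibly with $x=0$. The variables of $x$ are pairwise within distance two. As the girth is at least seven, they lie in some $B_1(i)$. By Step 2 and Lemma 2, $\omega$ has at most one nonzero entry.

(b) *If $j_ez\in T_0$ for a linear form $z$, then $z\in\mathbb Cj_e$.* Write $j_ez=p_\omega$. Choose $ii'$ so that $e\in\tau$, and so that $j_e$ involves $h_i$, $h_{i'}$ and only variables in $B_1(i)$. A variable of $z$ outside $\Sigma$ would be at distance exactly two from both $i$ and $i'$, giving an odd cycle of length at most five. So $\omega$ is supported on $\tau$.

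Let $g\ne e$ be a line of $\tau$. Since nonterminal nodes have degree at least four, there are two paths between terminals that avoid $e$ and share only the line $g$. On their unit flows, the bilinear form of $p_\omega$ equals $\pm\omega_g$, while that of $j_ez$ equals zero. Hence $p_\omega=\omega_ej_e^2$.

*Step 4: perturbation.* By (a), the spaces $T_n=\operatorname{span}\{(j_e^{(n)})^2\}$ eventually have dimension $E$ and converge to $T_0$. If (R) fails, then for large $n$ there is a unit-norm form $x_n$, proportional to no $j_e^{(n)}$, with $x_n^2\in T_n$.

By (a), after passing to a subsequence and rescaling, we can write $x_n=j_e^{(n)}+\epsilon_nz_n$. Here $0\ne\epsilon_n\to0$, and the $z_n$ are unit vectors in a fixed complement of $j_e$ that converge to some $z$. Then
$$\epsilon_n^{-1}\big(x_n^2-(j_e^{(n)})^2\big)\longrightarrow2j_ez\in T_0,$$
contradicting (b). So (R) holds and Theorem 1 applies. ∎

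### C. Radial networks with hidden nodes of degree three

Example 1 rules out strict uniqueness when a hidden node has degree three. For trees, it describes the only ambiguity.

**Proposition 1.** *Suppose Assumption 1 holds and $\mathcal G$ is a tree whose hidden nodes have degree at least three. Every rival becomes $(\mathcal G,y)$ when each of its triangles is replaced by the equivalent star.*

*Proof.* For measured nodes, let $z(aa',bb')$ be the voltage between $b$ and $b'$ caused by a unit current from $a$ to $a'$. This is a rational function of $\bar Y$. In a tree it equals, up to sign, the impedance shared by the two paths. Every line is the only shared line of two such paths, so $\kappa=0$ and Lemma 1 applies. Every rival is connected, since $\bar Y$ has rank $M-1$.

Consider a 2-connected block of a rival. Call one of its nodes a *port* if it is measured or reaches a measured node without using lines of the block. Suppose there are four ports, and choose a measured node at or behind each. For every pairing $aa'|bb'$ of these, Menger's theorem gives two disjoint paths from $\{a,a'\}$ to $\{b,b'\}$. Give the paths admittances tending to infinity, and all other lines admittance 1. Then $|z(aa',bb')|$ tends to a positive effective resistance, so $z(aa',bb')\ne0$ at the generic point $y'$. In a tree, however, one of the three pairings has $z=0$.

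Each block therefore has at most three ports. Its forms $h'_e$ span at most two dimensions and have independent squares, so the block is a triangle. Replacing these triangles by stars gives a rival that is a tree. Its hidden degrees are at least three, because its deficiency is zero.

A tree with nonzero real line lengths and no unlabeled node of degree below three is determined by the path lengths between its labeled nodes [13], [14]. Apply this to the images of the impedances under a real-linear functional that vanishes on none of them. The two trees coincide, and the values of $z$ determine their admittances. ∎

## V. IPF for Random Meshed Networks

Fix $d\ge4$ and let $N\to\infty$ through even integers. Implied constants depend only on $d$, and "w.h.p." means with probability tending to one. Admittances are generic unless stated otherwise.

We first show that $O(\sqrt N)$ measured nodes leave deficiency $O(\sqrt N)$. The vectors that violate (R) then lie in a family with $O(\sqrt N)$ parameters. Next we show that each such vector is excluded by measuring any one of a constant fraction of the nodes. A further $O(\sqrt N)$ random nodes therefore exclude all of them.

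### A. Closed sets

For a space $W$ of linear forms, define its *closed set* $F(W)=\{v:h_v\in W\}$. For any node set $F$, let $\partial F$ consist of the nodes of $F$ that are measured or have a neighbor outside $F$. Parallel lines are allowed in Sections V-A and V-B.

**Lemma 3.** *In a connected network with generic admittances, let $F=F(W)$. The forms $h_v$, $v\in\partial F$, are a basis of $\operatorname{span}\{h_v:v\in F\}$. Every relation supported on $F$ equals $Y\psi$ with $\psi$ supported on $F\setminus\partial F$.*

*Proof.* Let $X$ be a smallest node set meeting all paths from $F$ to $\mathcal M$. By Menger's theorem there are $|X|$ disjoint such paths, each meeting $\mathcal M$ only at its end. Give them admittance 1 and all other lines admittance $t\downarrow0$. By (F4), the voltage at the start of each path tends to that at its end. So for generic $y$ the forms on $F$ span at least $|X|$ dimensions.

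The voltages on $X$ determine those at all nodes that $X$ separates from $\mathcal M$. Hence the forms on $X$ are a basis of the span of the forms on $F$. It follows that $F$ consists exactly of $X$ and the nodes it separates from $\mathcal M$. Thus $\partial F\subseteq X$, and equality holds by minimality.

The relations supported on $F$ have dimension $|F\setminus\partial F|$. The independent relations $Y\delta_v$, $v\in F\setminus\partial F$, therefore span them. ∎

### B. Bounding the deficiency

A *chorded cycle* is a cycle on $n$ nodes together with a perfect matching of those nodes. Call it *expanding* if, for every integer $t\ge\sqrt n$, each node set with at most $t$ outgoing lines has size at most $100t$ or at least $n-100t$.

**Lemma 4.** *With a uniformly random matching, a chorded cycle fails to be expanding with probability at most $2n^22^{-25\sqrt n}$.*

*Proof.* Fix $t$ and a size $\sigma$ with $100t<\sigma\le n/2$. At most $2(en/t)^t$ sets have at most $t$ outgoing cycle lines. A given $\sigma$-set has at most $t$ outgoing chords with probability at most $(e\sigma/t)^t(\sigma/n)^{(\sigma-t)/2}$. The product is
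$$2(e\sigma/t)^{2t}(\sigma/n)^{(\sigma-3t)/2}\le2\cdot2^{-\sigma/4}.$$
Sum over $t$ and $\sigma$. ∎

Put $m=\lceil C_1\sqrt N\rceil$, where $C_1=C_1(d)\ge1$ is sufficiently large. For a cycle line $e=aa'$, put $P_e=\operatorname{span}\{h_a,h_{a'}\}$. A product of two spaces of forms means the span of the products of their elements.

**Lemma 5.** *Consider an expanding chorded cycle with $n\le N$ nodes, $m$ of them measured. Let $T^*$ be any space of quadratic forms of dimension at most $dn$. There are sets $\mathcal X$ and $\mathcal X_e$, each of $O(\sqrt n)$ cycle lines, such that for cycle lines $e\notin\mathcal X$ and $f\notin\mathcal X_e$,*
$$\dim P_eP_f=4\quad\text{and}\quad P_eP_f\cap T^*=0.\tag{2}$$

*Proof.* Suppose $\dim W\le t$ for an integer $t\ge\sqrt n$. By Lemma 3, $F(W)$ has at most $3t$ outgoing lines and at most $t$ measured nodes. If $m>301t$, expansion gives $|F(W)|\le300t$. We use this only for $t=O(\sqrt n)$, with constants independent of $C_1$. This determines how large $C_1$ must be.

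Call a family of $k$ cycle lines *free* if its spaces $P_e$ together span $2k$ dimensions.

*Claim: if all free subfamilies of a family have $O(\sqrt n)$ members, then so does the family.*

Let $W$ be the span of a maximal free subfamily, and put $F=F(W)$. Let $W^+$ be spanned by the forms on $B_1(F)$. Both $F$ and $F(W^+)$ have $O(\sqrt n)$ nodes. It suffices to show that each line $f$ of the family has an end in $F(W^+)$.

Suppose not. By maximality, $W_1=W+P_f$ has dimension $\dim W+1$, and $W_1\cap W^+=W$. The set $J=F(W_1)\setminus F$ then contains both ends of $f$ and has no neighbor in $F$. Hence $\partial F(W_1)$ is the disjoint union of $\partial F$ and $\partial J$, and Lemma 3 gives $|\partial J|=1$. A single node thus separates the rest of $J$ from the measured nodes. This is impossible in a Hamiltonian graph with at least two measured nodes, so the claim holds.

Let $\mathcal L$ be the space of all linear forms. Put $k=\lceil\sqrt n\rceil$ and $t=(d+2)k$. Let $\mathcal X$ consist of the cycle lines with $\dim P_e<2$ or $\dim(T^*\cap P_e\mathcal L)>t$. If $e_1,\dots,e_k\in\mathcal X$ were free, the addition map on $\bigoplus_iP_{e_i}\mathcal L$ would have a kernel of dimension
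$$k(2m-1)-\Big(2km-\binom{2k}2\Big)=2k^2-2k.$$
This would give $\dim T^*>kt-2k^2\ge dn$. By the claim, $|\mathcal X|=O(\sqrt n)$.

For $e=aa'\notin\mathcal X$, write each element of a basis of $T^*\cap P_e\mathcal L$ as $h_az+h_{a'}z'$. Let $W_e$ be spanned by $P_e$ and all these $z,z'$. Then $\dim W_e\le2t+2$ and $T^*\cap P_e\mathcal L\subseteq W_eW_e$.

Let $\mathcal X_e$ consist of the cycle lines $f$ with $\dim(W_e+P_f)<\dim W_e+2$. In a free subfamily of $\mathcal X_e$, every $P_f$ meets $W_e$ nontrivially, so there are at most $\dim W_e$ members. The claim gives $|\mathcal X_e|=O(\sqrt n)$. For $f\notin\mathcal X_e$, the space $P_eP_f$ has dimension four and meets $W_eW_e$ trivially. This proves (2). ∎

**Proposition 2.** *A uniformly random $d$-regular graph on $\{1,\dots,N\}$, measured at $\mathcal M_0=\{1,\dots,m\}$, has deficiency $O(\sqrt N)$ w.h.p.*

*Proof.* Consider the union of a Hamilton cycle and $d-2$ perfect matchings, all uniform and independent. It is simple with probability bounded away from zero. Conditioned on being simple, it has the same w.h.p. properties as the uniform $d$-regular graph [15, Sec. 4]. We may therefore work with this union.

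We use the following bound twice. Suppose events in a sequence have conditional probabilities $p_i$ given the past, and $Z$ of them occur. Then
$$\Pr\Big(Z\ge3\mu,\ \sum p_i\le\mu\Big)\le e^{-\mu}.\tag{3}$$
This follows from Markov's inequality, since $\mathbb E\exp\big(Z-(e-1)\sum p_i\big)\le1$.

*Phase 1: the cycle and the first matching.* Condition on this matching, and list first its chords that meet $\mathcal M_0$. For $m\le j\le N/2$, let $\mathcal G_j$ consist of the first $j$ chords and the cycle through their $n=2j$ ends in the inherited order. By Lemma 4, w.h.p. every $\mathcal G_j$ is expanding. Also $\kappa(\mathcal G_m)\le3m$.

Given the past, $\mathcal G_{j+1}$ is obtained by inserting two nodes successively into uniformly random cycle lines and joining them. Setting the new chord's admittance to zero shows that the Jacobian rank does not decrease. So $\kappa$ grows by at most three.

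Let $T$ belong to $\mathcal G_j$, and put $T^*=T+\operatorname{span}\{h_v^2\}$. This space has dimension at most $5n/2$ and contains every $P_eP_e$. If $\mathcal G_j$ is expanding, Lemma 5 shows that, with conditional probability $1-O(j^{-1/2})$, the new nodes subdivide distinct lines $e=aa'$ and $f=bb'$ that satisfy (2). We show that $\kappa$ then does not grow.

Give the two halves of $e$ admittances $y_e/s$ and $y_e/(1-s)$. Split $f$ likewise with a parameter $s'$, and give the new chord admittance $z$. At $z=0$ the new nodes have voltages
$$p=(1-s)h_a+sh_{a'},\qquad p'=(1-s')h_b+s'h_{b'}.$$
With $w=p-p'$, (F1) gives the new Kron reduction as $\Lambda(y)+zw^2+O(z^2)$. Take its partial derivatives at $s=s'=1/2$, divide those in $s$ and $s'$ by $z$, and let $z\to0$. The limits span
$$T+\operatorname{span}\{w^2,\ wh_e,\ wh_f\}.$$
Modulo $T^*$, the last three forms are $-2pp'$, $-h_ep'$ and $ph_f$. They are independent modulo $T^*$ by (2), because $(p,h_e)$ is a basis of $P_e$ and $(p',h_f)$ is a basis of $P_f$. Thus the generic rank grows by at least three.

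Since $\sum_jj^{-1/2}=O(\sqrt N)$, (3) gives $\kappa(\mathcal G_{N/2})=O(\sqrt N)$ w.h.p.

*Phase 2: the other matchings.* Fix generic admittances on $\mathcal G_{N/2}$ and give all remaining lines admittance zero. The Jacobian rank at this point is a lower bound for the generic rank. Reveal the remaining matchings in turn, each in uniformly random order. Say that a line $ab$ *fails* if $(h_a-h_b)^2$ is in the span of the squares of all earlier lines. It suffices to show that $O(\sqrt N)$ lines fail.

Let $T^*$ be spanned by the $h_v^2$ and the squares of all $dN/2$ lines of the final graph. Apply Lemma 5, and identify each node with the cycle line that leaves it in a fixed orientation. If a pair $ab$ would fail at any step, then $h_ah_b\in T^*$, so $a\in\mathcal X$ or $b\in\mathcal X_a$. Given the past, the next line is a uniform pair from the set $U$ of nodes not yet covered by the current matching. Its conditional failure probability is therefore at most
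$$\frac{|\mathcal X\cap U|+\max_{a\notin\mathcal X}|\mathcal X_a\cap U|}{|U|-1}.\tag{4}$$

The sets $\mathcal X,\mathcal X_a$ depend on the final matchings but not on the order in which their lines are revealed. Given the matchings, $U$ is the union of a uniformly random fraction $|U|/N$ of the lines of one of them. For a fixed set of $k$ nodes, the probability that at least $x$ of these lines meet it is at most $\binom kx(|U|/N)^x$. This is at most $2^{-x}$ when $x\ge6k|U|/N$.

By a union bound, w.h.p. the numerator in (4) is $O(|U|/\sqrt N+\log N)$ at every step. The bounds (4) then sum to $O(\sqrt N)$, and (3) completes the proof. ∎

### C. The effect of one more measured node

Put $\ell=\log\log N$ and $\epsilon=1/(2d+4)$. There are constants $\gamma,\eta>0$ such that, for each fixed $\rho$, a random $d$-regular graph has the following properties w.h.p.

- **(P1)** Every set of $\sigma\le N/2$ nodes has at least $\gamma\sigma$ outgoing lines.
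- **(P2)** Every set of $\sigma\le\eta N$ nodes spans at most $(1+\epsilon)\sigma$ lines.
- **(P3)** Every set of $\sigma\le\ell^2$ nodes spans at most $\sigma$ lines.
- **(P4)** All but at most $\ell$ nodes $w$ are *plain*, meaning that $B_\rho(w)$ induces a tree.

Property (P1) is due to Bollobás [16]. In the configuration model [15], the expected number of $\sigma$-sets spanning at least $k$ lines is at most $O(1)^\sigma(\sigma/N)^{k-\sigma}$ for $\sigma\le N/2$. Summing gives (P2) and (P3). Property (P4) holds because the expected number of cycles of bounded length is bounded.

We fix $k_0=\lceil2d(d^2+1)/\gamma\rceil$ and $\rho=2k_0+2$.

**Assumption 2.** The graph is $d$-regular, triangle-free and satisfies (P1)–(P4). At least $\sqrt N$ nodes are measured, and $N$ is sufficiently large.

Under Assumptions 1 and 2, Lemma 3 and (P1) give
$$|F(W)|\le(d/\gamma)\dim W\quad\text{whenever }\dim W\le\log N.\tag{5}$$
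Here $F(W)$ is the smaller side of its cut, because it contains at most $\dim W$ measured nodes.

**Lemma 6.** *Suppose Assumptions 1 and 2 hold and $w$ is plain. Let $\alpha$ be a relation with at most $2(d^2+1)$ nonzero entries, each in $B_2(w)$ or outside $B_\rho(w)$. Then the restriction of $\alpha$ to $B_2(w)$ equals $Y\psi'$, with $\psi'$ supported on the hidden nodes of $B_1(w)$.*

*Proof.* By Lemma 3 and (5), $\alpha=Y\psi$ with $\psi$ supported on at most $k_0$ hidden nodes. For some $p\in\{2,4,\dots,\rho\}$, this support has no node at distance $p$ or $p+1$ from $w$. Let $\psi'$ be the restriction of $\psi$ to $B_{p-1}(w)$. Then $Y\psi'$ is the restriction of $\alpha$ to $B_p(w)$, which equals its restriction to $B_2(w)$.

Suppose the farthest node in the support of $\psi'$ were at distance at least two from $w$. Then $Y\psi'$ would be nonzero at its children in the tree $B_\rho(w)$. These lie outside $B_2(w)$, a contradiction. ∎

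**Proposition 3.** *There is $c=c(d)>0$ such that the following holds under Assumptions 1 and 2. If $\omega$ has at least two nonzero entries and $\operatorname{rank}q_\omega\le1$, then there are at least $cN$ nodes $s$ such that adding $s$ to the measured set makes $\operatorname{rank}q_\omega\ge2$.*

*Proof.* Write $q_\omega=x^2$, allowing $x=0$. Define linear forms $\phi_v$ to be zero at measured nodes and to satisfy $Y\phi=L(\omega)h$ at hidden nodes. We have $K^TY\phi=0$, and the rows of $K^TL(\omega)K$ are multiples of $x$. Hence
$$(Y\phi)_v\equiv\big(L(\omega)\delta_v\big)\cdot h\pmod{\mathbb Cx}\tag{6}$$
holds at measured nodes as well as hidden ones.

Let $S=\{s:\phi_s\notin\mathbb Cx\}$. For $s\in S$, choose measured voltages $u$ with $x(u)=0$ and $\phi_s(u)\ne0$. The vectors $V=Ku$ and $g=(0,Y_{22}^{-1}\delta_s)$ have zero injection at all hidden nodes other than $s$. They satisfy
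$$V^TL(\omega)V=0,\qquad g^TL(\omega)V=\phi_s(u)\ne0.$$
By (F3), measuring $s$ gives rank at least two. Put $c=\eta/(d+1)$, and suppose for a contradiction that $|S|<cN$.

*Step 1: most nodes are unaffected by $x$.* Let $H_w$ be spanned by the forms on $B_2(w)$. Call $w$ *ordinary* if it is plain and $H_w\cap\mathbb Cx=0$.

If $w$ is plain and $w'$ is at distance more than $\rho+2$ from it, then $H_w\cap H_{w'}=0$. Indeed, subtracting two expressions for a common element gives a relation, whose restriction to $B_2(w)$ is a relation by Lemma 6. So only $O(1)$ plain nodes are not ordinary. By (P4), only $O(\ell)$ nodes in total are not ordinary.

*Step 2: $|S|=O(\ell)$.* Call a node outside $S$ *private* if it has exactly one neighbor in $S$. Let $S_2$ be the set of nodes outside $S$ with at least two. Suppose $e_1$ lines lie inside $S$ and $e_2$ join $S$ to $S_2$. Since $2|S_2|\le e_2\le d|S|$, applying (P2) to $S\cup S_2$ gives
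$$2e_1+e_2\le2(e_1+e_2)-2|S_2|\le\big(2+\epsilon(d+2)\big)|S|=\tfrac52|S|.$$
There are thus at least $(d-\frac52)|S|\ge\frac32|S|$ private nodes. Hence at least $|S|/(2d)$ nodes of $S$ have two private neighbors. We show that none of these nodes is ordinary.

Let $w\in S$ be ordinary, with private neighbors $v,v'$. Put $\beta=L(\omega)\delta_v/y_{vw}$ and $\beta'=L(\omega)\delta_{v'}/y_{v'w}$. By (6),
$$\beta\cdot h\equiv-\phi_w\equiv\beta'\cdot h\pmod{\mathbb Cx}.$$
As $w$ is ordinary, $\beta-\beta'$ is a relation. Lemma 6 writes it as $Y\psi$ with $\psi$ supported on hidden nodes of $B_1(w)$. For any other neighbor $z$ of $w$, evaluating at a child of $z$ gives $\psi_z=0$. Evaluating at $z$ then gives $\psi_w=0$. Hence
$$\beta-\psi_vY\delta_v=\beta'+\psi_{v'}Y\delta_{v'}.$$
This vector is supported on $B_1(v)\cap B_1(v')=\{w\}$ and has sum zero, so it vanishes. Thus $\beta$ is a relation and $\phi_w\in\mathbb Cx$, contradicting $w\in S$.

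*Step 3: $\omega$ has small support.* Let $X$ consist of $B_1(S)$ and the nodes that are not ordinary. Then $|X|=O(\ell)$. For $w\notin X$, (6) shows that $L(\omega)\delta_w$ is a relation. Applying Lemma 6 and evaluating at distance two from $w$ gives $L(\omega)\delta_w=\lambda_wY\delta_w$, where $\lambda_w=0$ if $w$ is measured. In other words, $\omega_e=\lambda_wy_e$ on every line at $w$.

Adjacent nodes outside $X$ have the same $\lambda_w$. So every outgoing line of $Z=\{w\notin X:\lambda_w\ne0\}$ ends in $X$. The complement of $Z$ contains all measured nodes, and (P1) gives $|Z|=O(\ell)$. Every line in the support of $\omega$ has both ends in $X\cup Z$.

*Step 4: contradiction.* Let $F$ be the closed set of the span of the forms on $X\cup Z$. By (5), $|F|=O(\ell)$. By (P3), each component of the graph induced on $F$ has at most one cycle. Regard this graph as a network measured at $\partial F$. Its hidden nodes have degree $d$, so it satisfies (R) by Lemma 2. By Lemma 3, the voltages on $\partial F$ vary independently in the full network. Hence $q_\omega$ has the same rank in both networks, and this rank is at least two. This contradicts $q_\omega=x^2$. ∎

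### D. Overall result

**Theorem 3 (Optimal order of measurements).** *For every $d\ge4$ there is a constant $C$ with the following property. Let $N$ be even, and let $\mathcal G$ be uniformly random among the triangle-free $d$-regular graphs on $\{1,\dots,N\}$. Let $\mathcal M$ be a set of at least $C\sqrt N$ nodes fixed in advance. With probability tending to one as $N\to\infty$, the graph is connected and every network on it that satisfies Assumption 1 is identifiable.*

*Conversely, no $d$-regular network that satisfies Assumption 1 is identifiable if $M\le\sqrt{dN}$.*

*Proof.* The converse follows from Example 1, since $\binom M2<dN/2=E$.

By symmetry, we may take $\mathcal M$ to consist of $\mathcal M_0$ and $M-m$ further nodes chosen uniformly at random. A random $d$-regular graph is triangle-free with probability bounded away from zero [15]. Hence w.h.p. our graph, measured at $\mathcal M_0$, satisfies Assumption 2 and has $\kappa=O(\sqrt N)$. It is connected by (P1). Fix such a graph and a generic $y$, and put $\nu=m+\kappa$.

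Let $\Omega$ be the set of vectors that violate (R) for $\mathcal M_0$. For $\omega\in\Omega$, let $S_\omega$ be the set of nodes $s$ such that $q_\omega$ has rank at least two for $\mathcal M_0\cup\{s\}$. Proposition 3 gives $|S_\omega|\ge cN$. We bound the Vapnik–Chervonenkis (VC) dimension of the family $\{S_\omega\}$.

Choose a linear map $\Pi$ from quadratic forms to $\mathbb C^{\mathcal E}$ that is a right inverse of $\omega\mapsto q_\omega$ on $T$. Each $\omega\in\Omega$ is the sum of some $\Pi(x^2)$ and a vector in the $\kappa$-dimensional kernel of $\omega\mapsto q_\omega$. So $\Omega$ lies in the image of a quadratic map in $\nu$ variables. The condition $s\notin S_\omega$ is the vanishing of all $2\times2$ minors of a matrix that is linear in $\omega$. These minors have degree at most four in the $\nu$ variables.

Suppose $k$ nodes are shattered, and choose $2^k$ vectors $\omega$ that witness this. For each of the nodes, take a linear combination of its minors that is nonzero at every chosen vector where some minor is nonzero. The resulting $k$ polynomials have $2^k$ zero-patterns. By [17], $k$ polynomials of degree at most four in $\nu$ variables have at most $\binom{4k+\nu}{\nu}$ zero-patterns. For $k=7\nu$ this is at most $(29e)^\nu<2^{7\nu}$. The VC dimension is therefore less than $7\nu$.

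The $\varepsilon$-net theorem [18] concerns a family of VC dimension at most $D$ whose sets all have density at least $c$. It states that $O_c(D+\log(1/\delta))$ independent uniform samples meet every set with probability at least $1-\delta$. Take $\delta=1/N$. For large $C$, w.h.p. the additional measured nodes meet every $S_\omega$.

By (F3), a vector that violates (R) for $\mathcal M$ belongs to $\Omega$ and has $S_\omega\cap\mathcal M=\emptyset$. No such vector exists. So (R) holds at $y$, hence at every generic point, and Theorem 1 applies. ∎

**Remark 1.** By Example 1, the conclusion fails for every graph with a triangle, and for $d=3$ as soon as one node is hidden. Both structural hypotheses of Theorem 3 are therefore necessary.

## VI. Conclusions

For generic shunt-free networks, a rank condition on the derivatives of the Kron reduction guarantees that no other network with at most as many lines fits the data. The condition holds for networks of large girth relative to their depth, when hidden degrees are at least four. It also holds for almost all triangle-free regular networks of fixed degree $d\ge4$ and even order $N$, with only $O(\sqrt N)$ measured nodes. This matches the parameter count up to a factor depending on $d$.

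The radial result of [1] remains stronger in two respects: it needs no genericity, and it comes with an explicit recursive algorithm. Efficient reconstruction and stability under noise are left open in our setting. It would also be of interest to decide whether $(1+o(1))\sqrt{dN}$ measured nodes suffice, and to treat meshed networks with hidden nodes of degree three up to star–triangle transformations.
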